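# On the Cost of Many Labels in Boosting

Claude

*Autonomous unpublished manuscript*

**Abstract.** With two labels, a weak learner of advantage $\gamma$ can be boosted to error $\epsilon$ with $\Theta(\gamma^{-2}\ln(1/\epsilon))$ calls. Brukhim, Daniely, Mansour and Moran (2023) extended weak learning to any number of labels by asking the weak learner to beat a random guess from a given list of candidates. Their booster makes $\tilde O(\gamma^{-3})$ calls. We show that $\Theta(\gamma^{-2}\ln(1/\epsilon))$ calls are necessary and sufficient for every label set, finite or infinite. Our booster is a race among the candidate labels, and its treatment of votes is variance-sensitive, like that in Gao and Zhou (2013). The number of labels affects only the leading constant: it is $1/2$ for two labels, and lies between $1.06$ and $1.14$ for infinitely many. We also obtain bounds within a factor $6/5$ of each other for general small advantages. Finally, a localized $k$th margin bound gives a booster that makes the optimal order of calls and, for a finite base class $\mathcal H$, uses $O((\gamma^{-2}\ln|\mathcal H|+\ln(1/\delta))/\epsilon)$ examples.

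**Keywords:** multiclass classification, boosting, oracle complexity, margin theory

## 1. Introduction

Boosting builds an accurate classifier from repeated calls to a weak learner, and its cost is well understood for two labels. If every call has accuracy $1/2+\gamma$, then AdaBoost reaches training error $\epsilon$ within $\lceil\ln(1/\epsilon)/(2\gamma^2)\rceil$ calls (Freund and Schapire, 1997). This is essentially optimal (Freund, 1995).

With more labels, a weak learner that merely beats a uniform guess cannot be boosted. Much work has therefore used stronger conditions, stated through cost matrices (Mukherjee and Schapire, 2013) or agnostic learners (Brukhim et al., 2021). Brukhim et al. (2023) found a way to keep the original intuition. Their weak learner receives a *hint*, which lists $s$ candidate labels for each input, and must reach accuracy $1/s+\gamma$ when the lists contain the true labels. They called this the *better-than-random-guess* (BRG) condition, and showed that it permits boosting at a cost independent of the number of labels.

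However, their booster needs $\tilde O(\gamma^{-3})$ calls, and its sample size also grows as $\gamma^{-3}$. To our knowledge these are still the best label-independent bounds under the BRG condition. They leave open whether many labels make boosting polynomially more expensive.

In this paper, we answer this question with an idea that has a parallel in margin theory. Gao and Zhou (2013) sharpened the margin bound of Schapire et al. (1998) by measuring fluctuations through their variance instead of their range, both for the sample and for randomly drawn voters. The variance of a vote matters much more when there are many labels. Among $s$ candidates, a given label receives the vote with probability about $1/s$, so the variance is about $1/s$ as well. We use this observation to design a booster that makes $O(\gamma^{-2}\ln(1/\epsilon))$ calls. We then prove a lower bound, for arbitrary aggregation rules and sample sizes, whose constant for infinitely many labels is within $7\%$ of the upper bound. We also reduce the dependence of the sample size from $\gamma^{-3}$ to $\gamma^{-2}$.

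Sections 2 and 3 give notations and background. Section 4 introduces the race, and Section 5 states the main results. All proofs are in Section 6, and Section 7 concludes.

## 2. Notations

Let $\mathcal X$ be an input space, and let the label set $\mathcal Y$ be $\mathbb N$ or a set $[n]=\{1,\dots,n\}$ with $n\ge2$. The order on labels serves only to break ties. A sample $S=((x_i,y_i))_{i\le m}$ is drawn i.i.d. from a distribution $D$ on $\mathcal X\times\mathcal Y$. For a set $V$ of examples, $D(V)$ is its probability and $S(V)$ its empirical frequency. We assume measurability throughout.

A *hint of size* $s\ge2$ is a map $\mu$ that assigns a set of $s$ labels to each input. The trivial hint $\mu\equiv\mathcal Y$ has size $|\mathcal Y|$, possibly infinite. A *call* consists of a hint $\mu$ and a distribution $Q$ on $S$ such that $y\in\mu(x)$ on the support of $Q$. A *weak learner with profile* $(p_s)$ answers a call of size $s$ with a classifier $h$ satisfying
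$$\Pr_Q[h(x)=y]\ge p_s. \tag{1}$$
We assume $1/s\le p_s<1$ and $p_2>1/2$. The weak learner is a fixed function of the call and of fresh random bits.

The weak learner is *$\gamma$-BRG* if $p_s=1/s+\gamma$, where $1/\infty=0$; we take $0<\gamma\le1/8$. Brukhim et al. (2023) allow any $Q$ and require accuracy $p_s\Pr_Q[y\in\mu(x)]$. For explicitly given $Q$ this is equivalent to (1), by conditioning.

A *base class* is a set $\mathcal H$ of rules $h(x,A)$, fixed before sampling, such that every answer has the form $x\mapsto h(x,\mu(x))$ with $h\in\mathcal H$. A *booster* receives $S$, makes calls adaptively, sees each returned classifier on all of $\mathcal X$, and outputs any classifier. It may be randomized and computationally unbounded, but it has no other access to $\mathcal H$.

The *call complexity* $T^*(\epsilon)$ is the least $T\ge1$ with the following property, for $\mathcal X=\mathbb N$. For every $M$, there are a sample size $m$ and a booster making at most $T$ calls whose expected error is at most $\epsilon$, for every $D$ and every weak learner that satisfies (1) on samples from $D$ and has $|\mathcal H|\le M$.

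Let $KL(q\|p)=q\ln\frac qp+(1-q)\ln\frac{1-q}{1-p}$. For finite $s,k,K\ge 2$, we define
$$g_s=s\,KL\Big(\frac1s\Big\|p_s\Big),\qquad G_k=\max_{2\le s\le k}g_s,\qquad \Lambda_K=\frac2{G_2}+\sum_{k=3}^K\frac1{G_k}.$$

## 3. Background

Eliminating labels over successive boosting phases was proposed by Cho and Libgober (2021), and it is also the method of Brukhim et al. (2023). The latter first reduce the labels at each input to about $2\ln m/\gamma$ candidates. They then remove one candidate per phase, spending about $8\ln m/\gamma^2$ calls in each phase.

**Theorem 1** (Brukhim et al., 2023). *Suppose the weak learner computes its answer from the hint and $m_0$ examples drawn from $Q$. There is a booster making $O(\gamma^{-3}\ln^2m)$ calls such that, if*
$$m\ge\frac{100\,m_0\ln^2(m)\ln(m/\delta)}{\gamma^3\epsilon},$$
*then with probability at least $1-\delta$ its error is at most $\epsilon$ whenever its calls satisfy the $\gamma$-BRG condition.*

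For two labels, Freund (1995) obtained a lower bound on the number of calls from weak classifiers that are noisy copies of the target. Fewer calls can suffice with extra structure, such as a base class that stays fixed as $\gamma\to0$ (Alon et al., 2021), or a concept class closed under XOR (Prairie and Tan, 2026). We make no such assumption.

Larsen and Ritzert (2022) showed that the optimal binary sample size is $\Theta((d\gamma^{-2}+\ln(1/\delta))/\epsilon)$ for base classes of VC-dimension $d$, when $2^{-d}<\gamma<1/80$. Grønlund et al. (2019) proved a corresponding lower bound in terms of $\ln|\mathcal H|$. A majority of three independent runs is optimal in expectation for consistent classifiers (Aden-Ali et al., 2024) and for binary boosting (Høgsgaard and Larsen, 2025). Rawal and Zhivotovskiy (2026) obtained the high-probability bound for consistent classifiers, and we will use their moment recursion.

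## 4. The Label Race

Suppose that each input $x$ has a list $A(x)$ of at most $K$ candidates, where $2\le K\le|\mathcal Y|$ is finite. We give every candidate a weight that measures the evidence *against* it. In a round of size $s$, this weight is multiplied by
$$a_s=\frac{1/s}{p_s}\quad\text{if the label receives the vote},\qquad b_s=\frac{1-1/s}{1-p_s}\quad\text{otherwise}.$$
These are the likelihood ratios of a sequential test (Wald, 1945). Discarding candidates by variance-sensitive tests is also the principle of Bernstein races (Mnih et al., 2008). Here, however, the votes at an individual input are arbitrary.

> **Algorithm 1: Race**
>
> **Input:** a distribution $Q_0$ on $S$, lists $A(x)$, a number $\epsilon\in(0,1)$, and phase lengths $T_2,\dots,T_K$.
>
> **Initialization:** every $\ell\in A(x)$ is *alive* at $x$, and all weights $w(x,\ell)$ are $0$.
>
> **For** $s=K,K-1,\dots,2$: replace each alive weight $w$ by $\max\{w,\epsilon/s^2\}$, and repeat the following $T_s$ times.
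>
> 1. Call $x$ *active* if at least $s$ labels are alive at $x$. Let $\mu(x)$ be the first $s$ alive labels, padded with the smallest other labels if $x$ is not active.
> 2. Call the weak learner with $\mu$ and
> $$Q(i)\propto Q_0(i)\,w(x_i,y_i)\,I[x_i\text{ is active and }y_i\in\mu(x_i)]$$
> to obtain $h$. If all these numbers vanish, skip the call and set $h\equiv1$.
> 3. For active $x$ and $\ell\in\mu(x)$, multiply $w(x,\ell)$ by $a_s$ if $h(x)=\ell$, and by $b_s$ otherwise. A label *dies* once its weight is at least $1$, and its weight is then frozen.
>
> **Output:** $F(x)$ is the first label alive at $x$, or $1$ if there is none.

Training requires weights only at the sample points. To predict at a new input, one replays the rounds, with $O(K)$ arithmetic operations per round. Write $b=\max_{s\le K}b_s$. The following results are proved in Section 6.1.

**Theorem 2.** *Suppose that*
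$$\sum_{s=2}^kT_sg_s\ge k\ln\frac{bk^2}{\epsilon}\qquad\text{for every }2\le k\le K. \tag{2}$$
*Then at most one label survives at each input, and*
$$\Pr_{Q_0}[F(x)\ne y]\le\Pr_{Q_0}[y\notin A(x)]+2\epsilon/3 .$$

**Corollary 1.** *Let $L_k=\ln(be^2k^2/\epsilon)$. Condition (2) can be met with*
$$\sum_{s=2}^KT_s\le K+\frac{2L_2}{G_2}+\sum_{k=3}^K\frac{L_k}{G_k}.$$

For a BRG learner and $s\le2/\gamma$, we have $g_s=\Theta(s^2\gamma^2)$. Phase $s$ is thus about $s^2$ times shorter than a binary boosting run. One factor $s$ comes from the variance of a vote. The other comes from keeping the evidence between phases, so that phase $s$ need not finish removing a label. The variance alone would leave a harmonic sum, whereas the two savings together make the phase lengths summable.

## 5. Main Results

For $2\le K\le\infty$, let
$$c_K=\frac12+\sum_{s=3}^K\frac{2(s-1)}{s^3},\qquad\text{so that}\qquad c_\infty=\frac14+\frac{\pi^2}3-2\zeta(3)=1.1357\ldots$$
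Our upper bound is as follows, with proof in Section 6.2.

**Theorem 3.** *For every label set, every $\gamma$-BRG weak learner, every $Q_0$ and every $\epsilon\in(0,1/2]$, Race with suitable initial lists achieves $\Pr_{Q_0}[F(x)\ne y]\le\epsilon$. The number of calls, including those that build the lists, is at most*
$$\Big(c_{|\mathcal Y|}+O\big(\gamma\ln\tfrac1\gamma\big)\Big)\frac{\ln(1/\epsilon)}{\gamma^2}+O\Big(\frac1{\gamma^2}\Big), \tag{3}$$
*with absolute implied constants. A bound of the form (3) also holds for $T^*(\epsilon)$.*

The next theorem, proved in Section 6.3, shows that no booster does much better.

**Theorem 4.** *For $\gamma$-BRG weak learners and every label set,*
$$T^*(\epsilon)\ge\frac1{7\gamma^2}\ln\frac1{104\,\epsilon}. \tag{4}$$
*Moreover, if $|\mathcal Y|\ge3$, then*
$$\liminf_{\gamma\to0}\ \liminf_{\epsilon\to0}\ \frac{\gamma^2\,T^*(\epsilon)}{\ln(1/\epsilon)}\ge c_{|\mathcal Y|}-\frac2{27}. \tag{5}$$

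Hence $T^*(\epsilon)=\Theta(\gamma^{-2}\ln(1/\epsilon))$ for $\epsilon\le10^{-3}$, uniformly over label sets. This settles the order of the call complexity. The constants show that additional labels do have a price. For three labels the constant is at least $0.574$, against $1/2$ for two. For infinitely many labels it lies in $[1.061,1.136]$, which is between $2.12$ and $2.28$ times the binary constant.

The same analysis covers every profile whose advantage is too small to rule out a label outright.

**Theorem 5.** *Let $\mathcal Y=[K]$ with $K\ge3$, and suppose $p_s<1/(s-1)$ for $3\le s\le K$. Then*
$$\frac56\Lambda_K\le\Lambda_K-\frac1{2G_3}\le\liminf_{\epsilon\to0}\frac{T^*(\epsilon)}{\ln(1/\epsilon)}\le\limsup_{\epsilon\to0}\frac{T^*(\epsilon)}{\ln(1/\epsilon)}\le\Lambda_K .$$

The proof is also in Section 6.3. For example, a weak learner with an advantage only on pairs has $\Lambda_K=K/g_2$, so its cost is linear in the number of labels. An advantage on long lists is thus necessary for a label-independent cost.

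We now turn to the sample size, first in the setting of Theorem 1.

**Theorem 6.** *Suppose the weak learner is a deterministic function of the hint and $m_0$ examples drawn from $Q$. Run the booster of Theorem 3 with uniform $Q_0$, let $T$ be its number of rounds, and let $m\ge2m_0T$. With probability at least $1-\delta$, if its calls satisfy the $\gamma$-BRG condition, then*
$$\Pr_D[F(x)\ne y]\le4\epsilon+\frac{4\big(m_0T\ln(m+1)+\ln(1/\delta)\big)}m .$$

Thus $\tilde O(m_0/(\gamma^2\epsilon))$ examples suffice, a factor $1/\gamma$ fewer than in Theorem 1. Brukhim et al. (2023) also consider a weaker condition, which applies only to hints containing the label of *every* training example. In that model, longer phases give zero training error with $O(\gamma^{-2}\ln(1/\gamma)\ln(m/\gamma))$ calls. Section 6.4 proves this remark together with Theorem 6.

For finite base classes, the logarithmic factors can be removed from the sample size while keeping the optimal order of calls.

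**Theorem 7.** *Suppose a $\gamma$-BRG weak learner has a base class with $2\le|\mathcal H|<\infty$, and let $\epsilon,\delta\in(0,1/2]$. There is a booster that makes $O(\gamma^{-2}\ln(1/\epsilon))$ calls, uses*
$$O\Big(\frac{\ln|\mathcal H|}{\gamma^2\epsilon}+\frac{\ln(1/\delta)}\epsilon\Big)$$
*examples, and has error at most $\epsilon$ with probability at least $1-\delta$. The implied constants are absolute.*

This sample size has the order of the binary lower bounds recalled in Section 3. The proof is in Section 6.5.

## 6. Proofs

We will use two elementary lemmas.

**Lemma 1.** *For a fixed set $V$ of examples and $\tau\in[0,1]$,*
$$E\,e^{m(D(V)/2-S(V))}\le1\qquad\text{and}\qquad E\,e^{\tau m(S(V)-2D(V))}\le1 .$$

*Proof.* We have $Ee^{\lambda mS(V)}\le\exp((e^\lambda-1)mD(V))$ for real $\lambda$. Use $e^{-1}-1\le-1/2$ and $e^\tau-1\le2\tau$. ∎

**Lemma 2.** *For the $\gamma$-BRG profile, $b_s\le4/3$ and*
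$$\frac1{g_s}\le\frac{2(s-1)}{s^3\gamma^2}+\frac2{s\gamma}.$$
*Moreover, $g_s/\gamma^2\to s^3/(2(s-1))$ as $\gamma\to0$, and this limit increases with $s\ge2$.*

*Proof.* First, $b_s\le\frac{1/2}{1/2-1/8}=4/3$. Next,
$$g_s=s\int_{1/s}^{1/s+\gamma}\frac{u-1/s}{u(1-u)}\,du .$$
The variance $u(1-u)$ is at most $(1/s+\gamma)(1-1/s)$ on this interval, which gives the inequality. The limit follows from the same formula. ∎

### 6.1. Proof of Theorem 2 and Corollary 1

We first show that few true labels die. Consider $W=\sum_iQ_0(i)w(x_i,y_i)$. A round changes only the terms in the support of $Q$. If $h$ has accuracy $\hat p\ge p_s$, their sum is multiplied by
$$\hat p\,a_s+(1-\hat p)b_s\le p_sa_s+(1-p_s)b_s=1,$$
because $a_s\le b_s$. The start of phase $s$ adds at most $\epsilon/s^2$ to $W$. Hence finally $W\le\epsilon\sum_{s\ge2}s^{-2}<2\epsilon/3$. Dead labels have weight at least $1$, so the examples whose true label dies have $Q_0$-mass at most $2\epsilon/3$.

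It remains to show that at most one label survives at any $x$, whatever the votes are. Suppose that two survive. Let $k\ge2$ be the smallest index such that at most $k$ labels are alive at the start of phase $k$; the index $K$ qualifies.

For every $2\le s\le k$, at least $s$ labels are alive at the end of phase $s$. For $s\ge3$ this follows from the minimality of $k$, and for $s=2$ it is our supposition. Therefore $x$ is active throughout phases $k,\dots,2$, and the set $B$ of labels alive at the start of phase $k$ has exactly $k$ elements.

Let $\Psi=\sum_{\ell\in B}\ln w(x,\ell)$. Once the weights have been raised in phase $k$, we have $\Psi\ge k\ln(\epsilon/k^2)$. In each subsequent round of size $s$, the hint consists of $s$ labels of $B$, and at most one of them receives the vote. Thus $\Psi$ increases by at least
$$\ln a_s+(s-1)\ln b_s=g_s .$$
Raising weights cannot decrease $\Psi$, so (2) gives $\Psi\ge k\ln b$ at the end. But only weights below $1$ are ever multiplied, so every weight is less than $b$. This contradiction proves the theorem, since $F$ is correct whenever the true label survives.

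For the corollary, the right side of (2) is at most $2L_2$ at $k=2$. It increases by at most $L_k$ from $k-1$ to $k$, because $k\ln k-(k-1)\ln(k-1)\le1+\ln k$. Give $\lceil2L_2/G_2\rceil$ rounds to size $2$. For each $k\ge3$, add $\lceil L_k/G_k\rceil$ rounds to a size $s\le k$ with $g_s=G_k$. ∎

### 6.2. Proof of Theorem 3

If $|\mathcal Y|\le2/\gamma$, take $A(x)=\mathcal Y$ and $K=|\mathcal Y|$.

Otherwise we build the lists by the usual Hedge argument. Make $n=\lceil7\gamma^{-1}\ln(3/\epsilon)\rceil$ calls with the trivial hint. In each call, weight example $i$ by $Q_0(i)2^{-v_i}$, where $v_i$ counts the previous answers that were correct on it. Every answer has accuracy at least $\gamma$, so the final total weight is at most $(1-\gamma/2)^n$.

Let $A(x)$ contain the labels with more than $\gamma n/2$ votes at $x$. Then $|A(x)|\le K:=\lfloor2/\gamma\rfloor$, and
$$\Pr_{Q_0}[y\notin A(x)]\le2^{\gamma n/2}e^{-\gamma n/2}\le e^{-\gamma n/7}\le\epsilon/3 .$$

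In both cases Theorem 2 gives error at most $\epsilon$. Apply Corollary 1 with $G_k\ge g_k$ and Lemma 2, writing $L_k=\ln(1/\epsilon)+O(\ln k)$. The coefficient of $\ln(1/\epsilon)$ is at most $c_K\gamma^{-2}+O(\gamma^{-1}\ln K)$. The remaining terms sum to $O(K+\gamma^{-2}+\gamma^{-1}\ln^2K)$. Since $K\le2/\gamma$, adding the $n$ initial calls gives (3).

Finally, suppose $|\mathcal H|\le M$, and let $T$ be the total number of rounds. The lists, hints and weights $w$ are determined by the earlier answers. Hence $F$ is determined by a sequence of $T$ rules or skipped calls, and belongs to a fixed class of at most $(M+1)^T$ classifiers. Run the booster with uniform $Q_0$ and parameter $\epsilon/4$. Summing the first inequality of Lemma 1 over the error sets of these classifiers, and using Jensen's inequality, gives
$$E\Pr_D[F(x)\ne y]\le\frac\epsilon2+\frac{2T\ln(M+1)}m. \tag{6}$$
This is at most $\epsilon$ for large $m$, which proves the bound on $T^*(\epsilon)$. ∎

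### 6.3. Proof of Theorems 4 and 5

Fix a finite $K$ with $2\le K\le|\mathcal Y|$ and a number $\eta>0$. Put $p'_s=p_s+\eta$, and assume
$$p'_2<1,\qquad p'_s\le1/k\quad\text{whenever }2\le k\le K\text{ and }s>k. \tag{7}$$
Primed quantities such as $g'_s$ refer to the profile $p'$.

We reduce boosting to an experiment with a single hidden label. For a set $B$ of $s\ge2$ labels, define a law $P^B_\ell$ on $B$ as follows. If $\ell\in B$, it gives probability $p'_s$ to $\ell$ and divides the rest equally. If $\ell\notin B$, it is uniform.

Given a schedule $\sigma=(s_1,\dots,s_T)$ and $2\le k\le K$, hide a uniform label $\ell\in[k]$. In each round with $s_t\le k$, an observer adaptively chooses $B\subseteq[k]$ of size $s_t$ and sees a vote drawn from $P_\ell^B$. Rounds with $s_t>k$ reveal nothing. Let $e_k(\sigma)$ be the least probability of error with which the observer can guess $\ell$.

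**Lemma 3.** *Assume (7), and let $T=T^*(\epsilon)$. There is a single schedule $\sigma$ of length $T$ such that $e_k(\sigma)\le13K\epsilon$ for all $2\le k\le K$.*

*Proof.* We use noisy votes as in Freund (1995), and a weak learner that searches through random hypotheses as in Karbasi and Larsen (2024).

*The distribution.* Take disjoint sets $X_2,\dots,X_K$ of $N$ inputs each, with $N$ chosen last. Give each $x\in X_k$ an independent uniform label $c(x)\in[k]$, and let $D$ be uniform on these labeled points. All functions below equal $1$ on other inputs.

*Random rules.* Given $c$, a random rule is specified at each $x\in X_k$ by independent variables: $v(x,*)$, uniform on $[k]$, and $v(x,B)\sim P^B_{c(x)}$ for each $B\subseteq[k]$ with $|B|\ge2$. These variables are also independent across inputs.

On a list $A$ with $|A|>k$, the rule returns $v(x,*)$. Otherwise it returns $v(x,B)$, where $B\subseteq[k]$ is a fixed set of size $|A|$ containing $A\cap[k]$. By (7), it is correct with probability at least $p'_{|A|}$ whenever $c(x)\in A$. For any call of size $s$, the accuracy of a fresh rule therefore has mean at least $p_s+\eta$. Since accuracy is at most $1$, the rule satisfies (1) with probability at least $\eta$.

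*The weak learner.* Let $J=\lceil\eta^{-1}\ln(T/\epsilon)\rceil$. The base class consists of $c$ and a pool of $\lceil(TJ)^2/\epsilon\rceil$ independent random rules. On each call, the weak learner draws $J$ rules uniformly from the pool and uses the first one that satisfies (1). If none does, it returns $c$.

Every realization is a valid weak learner, and the bound on $|\mathcal H|$ does not depend on $N$. Fix the sample size $m$ and the booster provided by the definition of $T^*$. We may assume that it makes exactly $T$ calls.

With probability at least $1-2\epsilon$, no pool index is drawn twice and no call falls back to $c$. We can thus couple this process with an *ideal* one, in which each call tries fresh independent rules until one satisfies (1). The booster's expected error in the ideal process is at most $3\epsilon$. We work in that process from now on.

*Unseen inputs.* Let $\mathcal F_t$ be generated by the sample, the booster's random bits, the values of all rules at sample points, and the first $t$ answers. The next call is $\mathcal F_t$-measurable. So is the index of the rule accepted for it, because acceptance depends only on sample points.

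Given $\mathcal F_0$, prescribing the first $t$ answers therefore imposes a separate condition at each input outside the sample. Hence these inputs remain independent given $\mathcal F_t$. At each such $x\in X_k$, the posterior $\pi_t(x)$ of $c(x)$ evolves as in the single-label experiment, with the sets $B$ dictated by the booster's hints.

For a schedule $\sigma$, let $V_{k,t}^\sigma(\pi)\in[0,1]$ be the least error that the observer can reach from posterior $\pi$ using rounds $t+1,\dots,T$. If the booster's next call has size $s_{t+1}$, then by optimality
$$E\big[V^\sigma_{k,t+1}(\pi_{t+1}(x))\mid\mathcal F_t\big]\ge V^\sigma_{k,t}(\pi_t(x)). \tag{8}$$
Take $N\ge2m$. The average of $V^\sigma_{k,t+1}(\pi_{t+1}(x))$ over the unseen $x\in X_k$ has conditional variance at most $2/N$. All sizes above $K$ are equivalent, so there are finitely many triples $(\sigma,k,t)$. For large $N$, Chebyshev's inequality shows that, with probability at least $3/4$, all these averages are within $\epsilon/T$ of their conditional means.

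On this event, apply (8) to the schedule $\sigma$ that the booster actually used. The average final posterior error over the unseen part of $X_k$ is at least $e_k(\sigma)-\epsilon$. This part has mass at least $1/(2K)$. Thus the booster's expected error given $\mathcal F_T$ is at least $(e_k(\sigma)-\epsilon)/(2K)$ for every $k$.

By Markov's inequality, that conditional error is at most $6\epsilon$ with probability at least $1/2$. Some outcome lies in both events, and its schedule has $e_k(\sigma)\le(12K+1)\epsilon$ for every $k$. ∎

**Lemma 4.** *Assume (7). If $|B|=s\le K$, then $KL(P^B_{\ell}\|P^B_{\ell'})\le2g'_s$ for all labels $\ell,\ell'$.*

*Proof.* Assume $\ell\ne\ell'$, and put $p=p'_s$, $r=s-1$, $q=(1-p)/r$ and $z=p-q$. If both labels lie in $B$, the divergence is $z\ln(p/q)$. If exactly one does, the divergences in the two directions sum to $(p-1/s)\ln(p/q)$, which is smaller. If neither does, the divergence is zero.

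Since $sp=1+rz$ and $sq=1-z$, differentiation gives
$$\ln\frac pq=\int_0^z\rho(t)\,dt,\qquad g'_s=r\int_0^zt\rho(t)\,dt,\qquad\text{where }\rho(t)=\frac s{(1+rt)(1-t)} .$$
For $r=1$, the function $\rho$ is increasing, so $\int t\rho\ge\frac z2\int\rho$.

For $r\ge2$, condition (7) gives $p\le1/r$, so $rz\le1/r\le1/2$. Then $\rho$ lies between $2/3$ and $1$ times the increasing function $s/(1-t)$, and $\int t\rho\ge\frac z3\int\rho$. In both cases $2g'_s\ge z\ln(p/q)$. ∎

**Lemma 5.** *Assume (7), and let $\Gamma_k=\sum_{t:s_t\le k}g'_{s_t}$. There is a constant $C$, depending only on $K$ and $p'$, such that every schedule of length $T$ satisfies*
$$\ln\frac1{e_2(\sigma)}\le\frac{\Gamma_2}2+C\sqrt T,\qquad\ln\frac1{e_k(\sigma)}\le\frac{\Gamma_k}{k-1/2}+C\sqrt T\quad(3\le k\le K).$$

*Proof.* Fix $k$ and an optimal deterministic observer. Let $P_\ell$ be the law of the vote sequence when the hidden label is $\ell$. For any law $P_0$ with the same support,
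$$e_k(\sigma)=\frac1k\sum_v\Big(\sum_{\ell\in[k]}P_\ell(v)-\max_{\ell\in[k]}P_\ell(v)\Big)\ge\frac1kE_{P_0}\Big[\text{second largest of }\frac{P_1}{P_0},\dots,\frac{P_k}{P_0}\Big]. \tag{9}$$

We construct $P_0$ round by round. In each round, label $\ell$ *pays* the divergence of the conditional law of the vote under $P_0$ from $P_\ell^B$. Let $u_\ell$ be its total payment. For the laws used below, $\ln(P_0/P_\ell)-u_\ell$ is a $P_0$-martingale with bounded increments. With probability at least $1/2$, its final value is $O(\sqrt T)$ for all $\ell$.

Let $L$ denote the claimed main term. By (9), it suffices to ensure that two labels always finish with payments at most $L+O(1)$.

If the vote is uniform on $B$, each label in $B$ pays $g'_s/s$ and the others pay nothing. For $k=2$ we use uniform votes throughout, and both labels pay $\Gamma_2/2$.

For $k\ge3$ we use uniform votes until the second smallest payment reaches $L=\Gamma_k/(k-1/2)$. If it never does, we are done. Otherwise, at that time let $\ell$ have the smallest payment $u$, and let $\ell^*$ have the second smallest, which is at most $L+O(1)$. The payments so far total at least $(k-1)L+u$. Hence the remaining rounds of size at most $k$ satisfy $\sum g'_{s_t}\le L/2-u$.

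In those rounds, draw the vote from $P^B_{\ell^*}$. Then $\ell^*$ pays nothing more. By Lemma 4, the total payment of $\ell$ is at most $u+2(L/2-u)\le L$. ∎

*Proof of (4).* Take $K=2$ and $\eta=\gamma/4$. Condition (7) holds because $1/3+5/32<1/2$. Also $g'_2=-\ln(1-25\gamma^2/4)\le7\gamma^2$. In the experiment with $k=2$, the Cauchy–Schwarz inequality gives
$$e_2(\sigma)=\frac12\sum_v\min\{P_1(v),P_2(v)\}\ge\frac14\Big(\sum_v\sqrt{P_1(v)P_2(v)}\Big)^2=\frac14e^{-\Gamma_2}.$$
Lemma 3 now yields $26\epsilon\ge\frac14e^{-7\gamma^2T^*(\epsilon)}$, which is (4). ∎

*Proof of (5) and Theorem 5.* The upper bound in Theorem 5 follows from Corollary 1 with $A(x)=\mathcal Y$, together with (6). In both theorems we therefore have $T=T^*(\epsilon)=O(\ln(1/\epsilon))$ for a fixed profile.

Let $K\ge3$, assume (7), and let $\epsilon\to0$. Lemmas 3 and 5 give a schedule with
$$\Gamma_2\ge(2-o(1))\ln\tfrac1\epsilon,\qquad\Gamma_k\ge\big(k-\tfrac12-o(1)\big)\ln\tfrac1\epsilon\quad(3\le k\le K).$$
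Set $\Gamma_1=0$ and $1/G'_{K+1}=0$. The schedule has at least $(\Gamma_k-\Gamma_{k-1})/G'_k$ rounds of size $k$, so
$$T\ge\sum_{k=2}^K\frac{\Gamma_k-\Gamma_{k-1}}{G'_k}=\sum_{k=2}^K\Gamma_k\Big(\frac1{G'_k}-\frac1{G'_{k+1}}\Big).$$
All coefficients in the last sum are nonnegative. Substituting the bounds on $\Gamma_k$, and then letting $\eta\to0$, gives
$$\liminf_{\epsilon\to0}\frac{T^*(\epsilon)}{\ln(1/\epsilon)}\ge\frac2{G_2}+\frac1{2G_3}+\sum_{k=4}^K\frac1{G_k}=\Lambda_K-\frac1{2G_3}. \tag{10}$$

Under the hypothesis of Theorem 5, condition (7) holds for small $\eta$. Since $\Lambda_K\ge3/G_3$, that theorem follows.

For the BRG profile, fix any finite $K$ with $3\le K\le|\mathcal Y|$. Condition (7) holds for small $\gamma$ and $\eta$. By Lemma 2, $\gamma^2$ times the right side of (10) tends to $c_K-2/27$ as $\gamma\to0$. Taking the supremum over $K$ proves (5). ∎

### 6.4. Proof of Theorem 6

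The classifier $F$ is determined by the examples passed to the weak learner in each round, with a special symbol for skipped calls. There are at most $(m+1)^{m_0T}$ such descriptions in terms of sample indices.

Fix a description and condition on the examples it uses. Its error set $V$ is then fixed, and the other $n\ge m/2$ examples are i.i.d. By Lemma 1 and Markov's inequality, with probability at least $1-e^{-t}$ we have $nD(V)/2\le mS(V)+t$. Take $t=m_0T\ln(m+1)+\ln(1/\delta)$ and a union bound over descriptions. Theorem 3 gives $S(V)\le\epsilon$ for the actual output, which proves the theorem.

For the remark after the theorem, take $\epsilon=1/(2m)$ and $T_s=\lceil s\ln(bs^2/\epsilon)/g_s\rceil$. The argument with $\Psi$ in Section 6.1, applied to one phase, shows that $s$ labels cannot all survive phase $s$ if at most $s$ enter it. By induction, at most $s$ labels enter phase $s$, so every hint contains all alive labels.

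Since $\epsilon<1/m$, every true training label is in its initial list, and the bound on $W$ shows round by round that none dies. All hints therefore contain all true training labels. Finally, Lemma 2 gives $\sum_{s\le2/\gamma}s/g_s=O(\gamma^{-2}\ln(1/\gamma))$, which yields the stated number of calls. ∎

### 6.5. Proof of Theorem 7

Theorem 3 with parameter $1/16$ gives a procedure with $T_0=O(\gamma^{-2})$ rounds and error at most $1/16$ under any $Q_0$. As in Section 6.2, its output lies in a fixed class $\mathcal G$ of size at most $(|\mathcal H|+1)^{T_0}$. Set
$$n=\Big\lceil\ln\frac3\delta\Big\rceil,\quad d=T_0\ln(|\mathcal H|+1)+2n,\quad m=\Big\lceil\frac{54000\,d}\epsilon\Big\rceil,\quad R=\Big\lceil6\ln\frac md\Big\rceil .$$

A *run* takes $m$ examples and applies this procedure $R$ times. Each time, $Q_0(i)$ is proportional to $4^{v_i}$, where $v_i$ counts the previous outputs that erred on example $i$. The run returns the plurality vote of its $R$ outputs. Our booster returns the plurality vote of three independent runs. It uses $3m$ examples and at most $3RT_0=O(\gamma^{-2}\ln(1/\epsilon))$ calls.

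The *margin* of an example in a run is the fraction of the $R$ outputs that are correct on it minus the fraction that are wrong. The total weight grows by a factor at most $19/16$ per step. So the number of training examples with margin at most $1/2$ is at most
$$m(19/16)^R4^{-R/4}\le me^{-R/6}\le d .$$
In other words, the $k$th smallest training margin exceeds $1/2$ for $k=\lfloor d\rfloor+1$. Let $Z$ be the random set of all examples with margin at most $0$. The run is correct outside $Z$.

The next lemma localizes the argument of Schapire et al. (1998) and Gao and Zhou (2013): sample a few voters, and apply a variance-sensitive deviation bound to their vote.

**Lemma 6.** *Let $\mathcal E$ be an event of probability $\omega>0$ determined by one run, and let $\alpha(z)=\Pr[z\in Z\mid\mathcal E]$. For $a\in(0,1]$,*
$$D(\{\alpha>a\})\le\frac{728\,(d+\ln(1/\omega))\ln(e/a)}{am}.$$

*Proof.* The set $U=\{\alpha>a\}$ is not random. Let $N=\lceil32\ln(16/a)\rceil$ and $\tau=e^{-N/32}\le a/16$. For $\mathbf f\in\mathcal G^N$, let $V_{\mathbf f}$ consist of the examples in $U$ on which at least $3N/8$ entries of $\mathbf f$ err.

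Draw the entries of $\mathbf f$ independently and uniformly from the $R$ outputs. By Hoeffding's inequality, an example in $U\cap Z$ belongs to $V_{\mathbf f}$ with probability at least $1-\tau\ge1/2$. An example with margin above $1/2$ belongs to it with probability at most $\tau$. Therefore
$$D(U\cap Z)\le2E_{\mathbf f}D(V_{\mathbf f}),\qquad mE_{\mathbf f}S(V_{\mathbf f})\le d+\tau mS(U).$$
Define
$$\xi_1=\max_{\mathbf f\in\mathcal G^N}m\big(D(V_{\mathbf f})/2-S(V_{\mathbf f})\big)-Nd,\qquad\xi_2=\tau m\big(S(U)-2D(U)\big).$$
The two inequalities above give
$$mD(U\cap Z)\le4\big((N+1)d+2\tau mD(U)+\xi_1+\xi_2\big).$$
Since $|\mathcal G|\le e^d$, Lemma 1 gives $Ee^{\xi_i}\le1$. Jensen's inequality then gives $E[\xi_i\mid\mathcal E]\le\ln(1/\omega)$. Moreover, $E[D(U\cap Z)\mid\mathcal E]=\int_U\alpha\,dD\ge aD(U)$. Using $8\tau\le a/2$, we obtain
$$amD(U)\le8(N+1)d+16\ln(1/\omega).$$
The lemma follows from $N+1\le91\ln(e/a)$. ∎

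We finish with the moment recursion of Rawal and Zhivotovskiy (2026). Draw $z_1,\dots,z_n$ i.i.d. from $D$. For $0\le j\le n$, let $\omega_j$ be the probability over one run that $z_1,\dots,z_j\in Z$, and set
$$r_j=d+\ln(1/\omega_j),\qquad\Phi_j=E\big[\omega_j^2\,r_j^{\,n-j}\big],$$
where terms with $\omega_j=0$ are zero.

Fix $z_1,\dots,z_{j-1}$ with $\omega_{j-1}>0$, and apply Lemma 6 to the event that they all lie in $Z$. Then $\omega_j=\omega_{j-1}\alpha(z_j)$. Since $r_{j-1}\ge2n$,
$$r_j^{\,n-j}=\Big(r_{j-1}+\ln\frac1{\alpha(z_j)}\Big)^{n-j}\le r_{j-1}^{\,n-j}\,\alpha(z_j)^{-1/2}.$$
Lemma 6 also gives
$$E_{z_j}\alpha(z_j)^{3/2}=\frac32\int_0^1\sqrt a\,D(\{\alpha>a\})\,da\le\frac{1092\,r_{j-1}}m\int_0^1\frac{\ln(e/a)}{\sqrt a}\,da=\frac{6552\,r_{j-1}}m .$$
Hence $\Phi_j\le(6552/m)\Phi_{j-1}$. As $\Phi_0=d^n$, we get $\Phi_n\le(6552\,d/m)^n$.

For two independent runs with sets $Z$ and $Z'$, Fubini's theorem gives $\Phi_n=E[D(Z\cap Z')^n]$. By Markov's inequality, $D(Z\cap Z')\le6552\,e\,d/m$ except with probability $e^{-n}\le\delta/3$.

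The booster errs only on examples that lie in the sets $Z$ of at least two runs. With probability at least $1-\delta$, its error is therefore at most $3\cdot6552\,e\,d/m\le\epsilon$. ∎

## 7. Conclusion

The BRG condition made multiclass boosting independent of the number of labels, but at a cost of order $\gamma^{-3}$. We have shown that the true number of calls is $\Theta(\gamma^{-2}\ln(1/\epsilon))$, as for two labels. For finite base classes, this can be achieved together with a sample size of the binary order. The improvement comes from the small variance of a vote among many candidates, and from keeping the evidence against each label across phases.

We have not determined the exact leading constant for three or more labels, where our bounds differ by $2/27$. We also do not claim that the sample size in Theorem 6 is optimal for weak learners that read $m_0$ examples. Closing the first gap appears to require solving the single-label experiment of Section 6.3 exactly.
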